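# Young-Shaped Matrix Models and Hard Particles on Random Bipartite Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Using Gaussian matrices shaped like Young diagrams, we solve the hard-particle model and its multi-particle exclusion versions on bipartite planar maps with prescribed face degrees. At equal activities this extends Tutte's slicings formula. For bounded face degrees, all at least 4, and positive activities, these gases have no phase transition. In particular, plain hard squares on random quadrangulations never crystallize. We then give weights $1,w,\theta w^2$ to the squares with $0,1,2$ occupied corners and find the exact phase diagram for $1\le\theta\le2$. A crystal appears at large activity if and only if $\theta w>1$, and the transition has the exponents of the Ising model on a random lattice.

## 1. Introduction

On the square lattice, particles that exclude their neighbors crystallize at high activity onto one of the two sublattices. The transition is believed to be of Ising type, but the model is unsolved. Matrix integrals allow the same question to be asked on random lattices, where one sums over lattices and particle configurations together.

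The exact results so far point to colorability as the deciding factor. No crystallization occurs on arbitrary trivalent or tetravalent planar graphs [1,2], or on general planar maps [3]. On bipartite trivalent graphs there is an Ising transition [1,4], and a two-particle exclusion rule produces a tricritical point [1].

Di Francesco [5] proposed rectangular matrices as a way of fixing the degrees of the faces instead. He wrote down a model of hard squares on random quadrangulations, with an activity $z$ and three face weights. Since planar quadrangulations are bipartite, he expected Ising crystallization there too. The model was left unsolved.

We show that bipartiteness is not enough, and we find an interaction that restores the transition. There are three results.

* **Exact solution** (Theorem 1). For any face weights, we solve every gas in which the two ends of an edge together hold at most a given number of particles. One consequence (Corollary 2) is that a uniform rooted bipartite planar map with face degrees $2k_1,\dots,2k_f$ has on average exactly
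$$3\prod_{i=1}^f \frac{\binom{3k_i-1}{k_i-1}}{\binom{2k_i-1}{k_i-1}}$$
independent sets. For quadrangulations with $n$ faces this is $3(5/3)^n$.
* **No transition** (Theorem 3). If the face degrees are bounded and at least 4, the free energy of each of these gases is analytic at all positive activities, and the counting exponent is always $5/2$. The expectation of [5] therefore fails when its three face weights are equal.
* **The threshold** (Theorem 5). With face weights $1,w,\theta w^2$ and $1\le\theta\le2$, there is an explicit Ising critical curve. This confirms the expectation of [5] in that range, which includes the $O(1)$ case $\theta=2$ singled out there. Plain hard squares lie exactly on the asymptote of the curve.

Young-shaped Gaussian matrices occur in the work of Féray and Śniady on Stanley's character polynomials [6,7]. Up to signs, our all-genus sums are cumulants of these polynomials [8]. The eigenvalue law of these matrices is known [9,10]. So is the one-face case of our planar formulas, which counts labeled trees [6,11,12,13]. Our planar limit is a formal-series version of the large $N$ methods of [14,15]. For the interacting model we use loop equations of two-matrix type [16] and the variational calculus of [17].

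Sect. 2 sets up the matrix model and Sect. 3 solves it. Sect. 4 proves the absence of a transition. Sects. 5 and 6, which are independent of the preceding ones, treat interacting hard squares. Sect. 7 contains concluding remarks, and an aperiodicity lemma is proved in Appendix A.

## 2. Young-Shaped Matrix Models

### 2.1. Exclusion gases

Maps are connected, may have multiple edges, and have their vertices properly colored black and white. A map is *rooted* if one edge is marked.

Fix $m\ge1$. Each white vertex receives a state in $\{1,3,\dots,2m-1\}$ and each black vertex a state in $\{2,4,\dots,2m\}$. Along every edge, the white state must be smaller than the black one. We write $c\sim d$ if the states $c,d$ may be adjacent.

If the states $2j+1$ and $2m-2j$ are read as "$j$ particles", the rule says that an edge carries at most $m-1$ particles. For $m=2$ this is the hard-particle gas, with occupied states 2 and 3.

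Give a weight $x_c$ to each vertex in state $c$, a weight $g_k$ to each face of degree $2k$, and the inverse symmetry factor to the map. Let $F(x;g)$ be the sum over planar maps and their configurations. The rooted series is
$$E=\sum_k kg_k\,\partial_{g_k}F .$$
All series in Sects. 2 and 3 are formal in $g_1,g_2,\dots$

For integers $x_c$, let $M$ be a matrix with $x_c$ columns of type $c$ for each odd $c$, and $x_d$ rows of type $d$ for each even $d$. Its entries are independent standard complex Gaussians where $c<d$, and zero elsewhere. Put
$$Z=\Big\langle \exp\sum_k \frac{g_k}{k}\,{\rm Tr}\,(MM^\dagger)^k\Big\rangle .$$
By Wick's theorem, $\log Z$ is the above sum extended to all genera. The rectangular model of [5] is the case $m=1$. We shall use the alternating sums
$$e_0=0,\qquad e_c=x_1-x_2+\dots+(-1)^{c-1}x_c .$$

### 2.2. Reduction to eigenvalues

Let $\lambda_1\le\dots\le\lambda_n$ be the row lengths and put $a_j=\lambda_j-j$. The coefficients of $Z$ are polynomials in $x$, so we may assume $x_1\ge n$. The rows of type $d$ then give the nonnegative integers $e_d\le a_j<e_{d-1}$.

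Gram–Schmidt orthogonalization of the rows gives $MM^\dagger=LL^\dagger$, with $L$ lower triangular and with independent entries. Those below the diagonal are standard Gaussians, and $L_{jj}^2$ has the Gamma law of parameter $a_j+1$. This defines $Z(a)$ for all real $a_j>-1$.

The density of $W=LL^\dagger$ is proportional to $e^{-{\rm Tr}W}\prod_j(W_j/W_{j-1})^{a_j-n+j}$, where $W_j$ are the principal minors. By the Gelfand–Naimark formula [18], the unitary average of this product is proportional to $\det(\xi_i^{a_j})/\Delta(\xi)$. Here $\xi_i$ are the eigenvalues and $\Delta$ is the Vandermonde determinant. For distinct $a_j$ we obtain, as in [9,10],
$$Z(a)=\frac{1}{n!\,\Delta(a)\prod_j\Gamma(a_j+1)}\int_{\mathbb R_+^n}\Delta(\xi)\det(\xi_i^{a_j})\prod_i e^{-\xi_i+\sum_k g_k\xi_i^k/k}\,d\xi_i .$$

Multiplying the determinant by $\sum_i\xi_i^k$ raises each $a_j$ in turn by $k$. With $(\cdot)_k$ the rising factorial, this gives
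$$k\,\partial_{g_k}Z(a)=\sum_j (a_j+1)_k\prod_{i\ne j}\frac{a_j+k-a_i}{a_j-a_i}\;Z(a_1,\dots,a_j+k,\dots,a_n).$$

Let $P_r=\sum_j a_j^r$ for $r\ge0$, and let $[h^j]$ extract a coefficient of the expansion at $h=\infty$. The sum over $j$ is a sum of residues:
$$k\,\partial_{g_k}Z=\frac1k\,[h^{-1}]\,(h+1)_k\prod_i\Big(1+\frac{k}{h-a_i}\Big)\,Z\big(\{P_r+(h+k)^r-h^r\}\big).\tag{2.1}$$
More precisely, induction on the degree in $g$ shows both that the coefficients of $Z$ are polynomials in the $P_r$, the same for all $n$, and that (2.1) holds. Continuity covers coinciding $a_j$. Since $n$ and $a$ are arbitrary, (2.1) is an identity in independent variables $P_r$.

### 2.3. Planar limit

Give $P_r$ the weight $r+1$, $h$ the weight 1, and $g_k$ the weight $1-k$. As a polynomial in $x$, the power sum $P_r$ has top-degree part
$$\pi_r=\sum_{d\ {\rm even},\ d\ge2}\frac{e_{d-1}^{r+1}-e_d^{r+1}}{r+1}.$$
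The Jacobian of $\pi_0,\dots,\pi_{2m-1}$ with respect to $e_1,\dots,e_{2m}$ is a Vandermonde determinant up to sign. These polynomials are therefore algebraically independent. So for $m$ large, the weight of a polynomial in the $P_r$ equals its degree in $x$.

By Euler's relation, $\log Z$ is thus a series ${\cal F}(P;g)$ of weight 2 plus terms of lower weight, and $F={\cal F}(\pi;g)$ for every $m$. Divide (2.1) by $Z$ and keep the top weight. We find
$$k\,\partial_{g_k}{\cal F}=H_k,\qquad H_k:=\frac1k[h^{-1}]\,{\cal X}(h)^k,\tag{2.2}$$
where
$${\cal X}(h)=h\exp\Big(\sum_{r\ge0}P_rh^{-r-1}+\sum_{r\ge1}rh^{r-1}\,\partial_{P_r}{\cal F}\Big).$$
At each order in $g$, this is a Laurent series in $1/h$.

## 3. Exact Solution: a Slicings Formula for Hard Particles

### 3.1. Solving the planar equation

Define $H_k$ by (2.2) for negative $k$ as well, and introduce the derivations
$${\cal D}_k=k\,\partial_{g_k}-\sum_{r\ge1}r\,\big([h^{-r}]{\cal X}^k\big)\,\partial_{P_r},\qquad k\ge1 .$$
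Differentiating (2.2) in $P_r$ gives ${\cal D}_k\,\partial_{P_r}{\cal F}=[h^r]{\cal X}^k$. Hence ${\cal D}_k\log{\cal X}=\partial_h{\cal X}^k$, and for $l\ge1$
$${\cal D}_kH_{-l}=[h^{-1}]\,{\cal X}^{-l}\partial_h{\cal X}^k=k\,\delta_{kl}.$$
So $H_{-l}-g_l+\delta_{l1}$ is killed by every ${\cal D}_k$, and it vanishes at $g=0$. Its part of lowest degree in $g$ is then killed by every $\partial_{g_k}$, which forces
$$H_{-l}=g_l-\delta_{l1},\qquad l\ge1.\tag{3.1}$$

At $P=\pi$ we also have
$${\cal X}(h)=e^{\Lambda(h)}\prod_{c=0}^{2m}(h-e_c)^{(-1)^c},\tag{3.2}$$
where $\Lambda=O(g)$ has coefficients polynomial in $h$.

*Conditions (3.1) and (3.2) determine ${\cal X}$.* Indeed, at the first order where two solutions differ, their $\Lambda$'s differ by a polynomial in $h$, of degree $j$ say. Equation (3.1) with $l=j+1$ makes its leading coefficient vanish.

We now construct the solution. For unknowns $U_1,\dots,U_{2m}$, put $\epsilon_0=0$, $\epsilon_c=U_1-U_2+\dots+(-1)^{c-1}U_c$, and
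$$X(s)=\prod_{c=0}^{2m}(s-\epsilon_c)^{(-1)^c},\qquad 
\varphi_{k,c}(U)=U_c\,[s^{-1}]\frac{X(s)^k}{(s-\epsilon_{c-1})(s-\epsilon_c)} .$$
Let $U_c=x_c+O(g)$ be the formal solution of
$$U_c=x_c+\sum_k g_k\,\varphi_{k,c}(U),\qquad 1\le c\le 2m.\tag{3.3}$$
With $[\cdot]_+$ denoting the polynomial part at infinity, set
$$h(s)=s-\sum_k g_k\big([X^k]_+(s)-[X^k]_+(0)\big).$$

Since $[X^k]_+(q)=[s^{-1}]X^k/(s-q)$, the system (3.3) says precisely that $h(\epsilon_c)=e_c$ for all $c$. Each ratio $(h(s)-e_c)/(s-\epsilon_c)$ is then $1+O(g)$ with polynomial coefficients. So $X$, expressed in terms of $h$, satisfies (3.2). Moreover
$$h=X-\sum_kg_kX^k+O(s^0),\tag{3.4}$$
so that $H_{-l}=-[s^{-1}]\,hX^{-l-1}X'=g_l-\delta_{l1}$. Therefore ${\cal X}(h(s))=X(s)$.

Finally let $\delta=\partial_{x_c}$. Then $\delta H_k=[s^{-1}]X^k\,\Omega$, where
$$\Omega=h'\,\delta\log X-(\log X)'\,\delta h .$$
By (3.4), $\Omega=O(1/s)$. Its poles are simple, with residue $-(-1)^d\delta e_d$ at $\epsilon_d$. Hence
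$$\Omega=\sum_{d\ge c}\frac{(-1)^{c+d}}{s-\epsilon_d}.$$
For odd $c$, grouping the terms in pairs gives $\sum_{d\sim c}U_d/((s-\epsilon_{d-1})(s-\epsilon_d))$. For even $c$ the same holds after subtracting $X'/X$, which does not contribute to $\delta H_k$. We have proved:

**Theorem 1.** *For every $m\ge1$, with $U$ defined by (3.3),*
$$k\,\partial_{g_k}\partial_{x_c}F=\sum_{d\sim c}\varphi_{k,d}(U),\qquad \partial_{x_c}E=\sum_{d\sim c}(U_d-x_d).$$

These equations determine $F$, which vanishes at $x=0$. For $m=1$ they reduce to the planar solution in Sect. 4.2 of [5].

### 3.2. A first application: equal activities

Take all $x_c=x$. Then all $U_c$ equal one series $U$, and $X=s^{m+1}/(s-U)^m$, so that
$$\varphi_{k,c}=\binom{(m+1)k-1}{k-1}U^k .$$
There are $m(m+1)$ ordered pairs $c\sim d$. Summing Theorem 1 over $c$, we see that $F$ is $\binom{m+1}{2}$ times the series for $m=1$, with each $g_k$ rescaled.

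**Corollary 2.** *On a uniform rooted bipartite planar map with face degrees $2k_1,\dots,2k_f$, the mean number of configurations of the exclusion gas is*
$$\binom{m+1}{2}\prod_{i=1}^f\frac{\binom{(m+1)k_i-1}{k_i-1}}{\binom{2k_i-1}{k_i-1}} .$$

As a check, take $m=2$ and the nine rooted quadrangulations with two faces. Their underlying simple graphs are four stars, four paths and one square. They carry $4\cdot9+4\cdot8+7=75=9\cdot3(5/3)^2$ independent sets.

Let $n=\sum k_i$ and $V=n-f+2$. Tutte's formula [19] gives $2\,\frac{n!}{V!}\prod_i\binom{2k_i-1}{k_i-1}$ rooted maps with numbered faces. The number of such maps carrying a configuration is therefore
$$m(m+1)\,\frac{n!}{V!}\prod_i\binom{(m+1)k_i-1}{k_i-1}.$$
Multiplying by $V!/m^V$ and letting $m\to\infty$ counts these maps with their vertices numbered $1,\dots,V$, each white vertex before its neighbors. The answer is $n!\prod_i k_i^{k_i}/k_i!$, which has the face factors of Hurwitz's formula.

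## 4. Absence of Crystallization

Now let the $g_k$ be nonnegative numbers, not all zero. Assume that $g_1=0$ and that only finitely many are nonzero. Put $p=\gcd\{k-1:g_k>0\}$. Let $Z_n(x)$ be the total weight of rooted planar configurations with $n$ vertices.

**Theorem 3.** *Under these assumptions, for every $m$ and every $x\in(0,\infty)^{2m}$,*
$$Z_n(x)\sim C(x)\,\tau_c(x)^{-n}\,n^{-5/2},\qquad n\to\infty,\quad n\equiv2 \bmod p,$$
*with $C(x)>0$. The function $\tau_c$ is real-analytic on $(0,\infty)^{2m}$.*

*Proof.* The system (3.3) contains signs. We remove them by sorting the $e_c$.

*A positive system.* Let $\bar e_0<\dots<\bar e_L$ be the distinct values of the $e_c$, and put $d_l=\bar e_l-\bar e_{l-1}$. Replace $x$ by $\tau x$. Since $h(\epsilon_c)=\tau e_c$ and $h$ is formally invertible, the $\epsilon_c$ take corresponding values $q_0,\dots,q_L$. Translate $s$ so that $q_0=0$, and put $D_l=q_l-q_{l-1}$. Then
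$$D_l=\tau d_l+D_l\,R(q_{l-1},q_l),\qquad R(q,q')=\sum_kg_k\,[s^{-1}]\frac{X^k}{(s-q)(s-q')},\tag{4.1}$$
with
$$X=s\prod_{l=1}^L\Big(1+\frac{D_l}{s-q_l}\Big)^{\nu_l},\qquad \nu_l=-1+\sum_{c:\ e_c<\bar e_l}(-1)^c .$$

The zigzag path $e_0<e_1>e_2<\dots>e_{2m}$ has its minima at even $c$ and its maxima at odd $c$. So $\nu_l+1$ is the number of connected pieces of this path strictly below the level $\bar e_l$. Consequently $\nu_l\ge0$ for all $l$, and $\nu_L\ge1$.

Thus (4.1) is a nonlinear polynomial system in the $D_l$ with nonnegative coefficients. It is irreducible. Indeed every equation involves $D_L$ through $X$, and the last equation involves every $D_l$ through $q_L$. The $l$-th equation contains $D_l^k$ whenever $g_k>0$, so $D_l/\tau$ is an aperiodic series in $\tau^p$.

For such a system, the Drmota–Lalley–Woods theorem [20, Sect. VII.6.3] gives the following.

* The $D_l$ have a common radius of convergence $\tau_c$, which is their only dominant singularity in the variable $\tau^p$.
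* The Jacobian of the right side has spectral radius less than 1 for $0\le\tau<\tau_c$, and equal to 1 at $\tau_c$.
* The point $\tau_c$ is a nondegenerate fold, with $D_l=D_l(\tau_c)-C_l\sqrt{\tau_c-\tau}+\cdots$ and $C_l>0$.

Each $U_d$ is a nonempty sum of $D_l$'s, and Theorem 1 gives
$$\sum_n nZ_n\tau^n=\tau\sum_{c\sim d}x_c\,(U_d-\tau x_d).\tag{4.2}$$
Singularity analysis now yields the asymptotics.

*Analyticity.* It remains to control the points $x^0$ where some $e_c$ coincide. The symmetric hard-particle gas is such a point.

Order the indices so that $e_c(x^0)$ is nondecreasing, and take as unknowns all $2m$ consecutive differences of the $\epsilon_c$. They satisfy equations of the form (4.1) for every $x$. At $x^0$ some of these differences vanish identically in $\tau$. The Jacobian row of such a difference has only a diagonal entry, equal to some $R(q_l,q_l)$.

We claim that $R(q_l,q_l)<1$ for $0\le\tau\le\tau_c$. In the irreducible system, write
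$$D_LR(q_{L-1},q_L)=\int_{q_{L-1}}^{q_L}R(q,q)\,dq .$$
Its derivative in $D_L$ is strictly larger than $R(q_L,q_L)$ for $\tau>0$, because $X$ also increases with $D_L$. This derivative is a diagonal entry of a nonnegative matrix of spectral radius at most 1. Hence $R(q_l,q_l)\le R(q_L,q_L)<1$.

The implicit function theorem therefore eliminates the extra differences, for $x$ near $x^0$ and along the whole branch up to $\tau_c$. What remains is an analytic perturbation of the irreducible system. Its branch stays regular up to a nondegenerate fold, whose position is analytic in $x$ and at which (4.2) is singular. By Pringsheim's theorem this position is $\tau_c(x)$. $\square$

By Chernoff's bound, the fraction of vertices in state $c$ converges in probability to $-\partial\log\tau_c/\partial\log x_c$. For hard particles, $x=(1,z,z,1)$, exchanging the colors shows that the two sublattices have the same limiting density for every $z>0$. There is no crystal.

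## 5. More Matrices: Interacting Hard Squares

### 5.1. Loop equations

We turn to quadrangulations, and the notation starts afresh. The weights are:

* $x$ per empty vertex;
* $y_i$ per occupied vertex of color $i=1,2$;
* $w_i=1/b_i$ per edge at an occupied vertex of color $i$;
* $\theta$ per face with two occupied corners.

For $y_i=zx$ and $w_i=w$ this is the model of Sect. 6.2 of [5], with face weights in the ratios $1:w:\theta w^2$. Let $F$ and $E$ again be the unrooted and rooted planar series. We fix $1\le\theta\le2$ and put
$$\mu=1-1/\theta,\qquad \nu=1-2\mu\in[0,1].$$

Let $t^{(i)}_{kl}$ count configurations with an outer face of degree $2(k+l)$ and a marked starting corner, with $t^{(i)}_{00}=x$. The boundary consists of $k+l$ two-step paths between empty vertices. Their middle vertices have color $i$, and are empty for the first $k$ paths and occupied for the last $l$. Note that $t_{k0}$ does not depend on $i$. Removing the last boundary edge gives
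$$b_i\,t^{(i)}_{k,l+1}=y_i\,t^{(i)}_{kl}+\sum_{j=0}^{l-1}t^{(i)}_{kj}t^{(i)}_{0,l-j}+\theta\,t^{(i)}_{k,l+2}+t^{(i)}_{k+1,l+1},\tag{5.1}$$
$$t_{k+1,0}=\sum_{j=0}^kt_{j0}t_{k-j,0}+t_{k+2,0}+t^{(1)}_{k+1,1}+t^{(2)}_{k+1,1}.\tag{5.2}$$

For small $r>0$ and $y_i\le r^2$, these equations have at most one solution with $t_{00}=x$ and $|t^{(i)}_{kl}|\le r^{k+l+2}$. To see this, let $N$ be the supremum of the differences of two solutions, divided by $(2r)^{k+l}$. The equations give $N\le CrN$, with $C$ depending only on $w_i$ and $\theta$.

The counting series obey this bound when $x,y_i$ are small. Indeed the maps counted have at least $k+l+1$ vertices, and their total weight grows at most exponentially with the number of vertices.

### 5.2. A rational solution

Put $\alpha_i=1-v_i$, $\beta_i=1+v_i$, $\eta_1=\eta$, $\eta_2=-\eta$, and
$$R_i=\frac{\rho_i}{\eta_i-\alpha_i},\qquad T_i=\frac{s_i}{\eta_i-\beta_i}.$$
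For $\{i,j\}=\{1,2\}$ and $c_1+c_2=1$, define
$$X=R_1+R_2-T_1-T_2,\qquad Y_i=c_i-c\,\eta_i-(1-\mu)R_i-\mu R_j+T_j .$$
Then $X+Y_1+Y_2=1$. We require
$$X=-\theta Y_i+b_i-\frac{y_i}{Y_i}+O(Y_i^{-2})\ \text{ at }\eta_i=\alpha_i,\qquad Y_i\to0,\ \ XY_i\to x-y_i\ \text{ at }\eta_i=\beta_i.\tag{5.3}$$
Explicitly, these conditions read
$$\begin{aligned}
c_i&=c\beta_i+\frac{(1-\mu)\rho_i}{2v_i}-\frac{\mu\rho_j}{\beta_i+\alpha_j}+\frac{s_j}{\beta_1+\beta_2},\\
\frac{b_i}\theta&=c_i-c\alpha_i-\frac{\nu\rho_j}{\alpha_1+\alpha_2}+\frac{(1-\mu)s_i}{2v_i}-\frac{\mu s_j}{\alpha_i+\beta_j},\\
y_i&=\rho_i\Big(-c+\frac{\nu\rho_j}{(\alpha_1+\alpha_2)^2}+\frac{(1-\mu)s_i}{4v_i^2}+\frac{\mu s_j}{(\alpha_i+\beta_j)^2}\Big),\\
x&=c(s_i-\rho_i)+\frac{\nu\rho_1\rho_2}{(\alpha_1+\alpha_2)^2}+\frac{\mu\rho_1s_2}{(\alpha_1+\beta_2)^2}+\frac{\mu\rho_2s_1}{(\alpha_2+\beta_1)^2}-\frac{s_1s_2}{(\beta_1+\beta_2)^2}.
\end{aligned}\tag{5.4}$$
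The last line implies $s_1-\rho_1=s_2-\rho_2$, that is, $X=O(\eta^{-2})$ at infinity.

Write $\rho_i=2v_i\alpha_iQ_i$ and $s_i=2v_i\beta_iS_i$. Multiply the second line by $w_i$, and take as unknowns $c,\ c_1,\ v_i/w_i,\ Q_i/w_i,\ w_iS_i$. The system is then analytic, even at $w_i=0$. At $x=y_i=0$ it has the solution $\frac12,\frac12,0,0,1$, with an invertible block-triangular Jacobian. This defines an analytic solution for small $x,y_i$, with
$$v_i\simeq w_ix,\qquad Q_i\simeq\theta w_iy_i,\qquad S_i\simeq b_i .$$

Let $\oint_i$ denote the integral over $|\eta_i-1|=r$, divided by $2\pi\mathrm i$.

**Proposition 4.** *For small positive $x,y_1,y_2$ and $|\xi|,|\zeta|\ge r$,*
$$1-\sum_{k,l\ge0}\frac{t^{(i)}_{kl}}{\xi^{k+1}\zeta^{l+1}}=\exp\oint_i\log\Big(1-\frac{Y_i}\zeta\Big)\,d\log\Big(1-\frac X\xi\Big).\tag{5.5}$$

*Proof.* Define numbers $t^{(i)}_{kl}$ by (5.5). As $x,y_i\to0$, we have $X\to0$ and $Y_i\to(1-\eta_i)/2$ on the contour. The right side therefore tends uniformly to 1, and Cauchy's estimate gives the bound of Sect. 5.1. It remains to check the equations.

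Near $\eta_i=\alpha_i$ write $X=\chi(Y_i)$. For large $\xi$, the equation $X=\xi$ has two roots inside the contour. Let $\zeta_1,\zeta_2$ be the values of $Y_i$ there. Expand (5.5) in $1/\zeta$ and take residues. The point $\beta_i$ contributes nothing, since $Y_i$ vanishes there. The two roots and $\alpha_i$ give for the right side
$$\frac{\theta(\zeta-\zeta_1)(\zeta-\zeta_2)}{\zeta\,(\xi-\chi(\zeta))}.$$
So the left side times $\zeta(\xi-\chi(\zeta))$ has no negative powers of $\zeta$. Its coefficient of $\xi^0$, together with (5.3), gives
$$\chi=b_i-\theta\zeta-y_i/\zeta-\sum_{l\ge1}t^{(i)}_{0l}\zeta^{-l-1}.$$
Its coefficient of $\xi^{-k-1}\zeta^{-l-1}$ then gives (5.1).

The orders $\zeta^{-1}$ and $\zeta^{-2}$ of the logarithm of (5.5) are
$$t^{(i)}_{k0}=-\oint_iY_iX^kdX,\qquad 2t^{(i)}_{k+1,1}+\sum_{j=0}^kt^{(i)}_{j0}t^{(i)}_{k-j,0}=-\oint_iY_i^2X^{k+1}dX .$$
In particular $t^{(i)}_{00}=y_i+(x-y_i)=x$, by (5.3). Both integrands are regular at infinity, so for $i=1$ we may replace $\oint_1$ by $-\oint_2$. Now substitute $Y_1=1-X-Y_2$. The first formula gives $t^{(1)}_{k0}=t^{(2)}_{k0}$, and the second gives (5.2). $\square$

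### 5.3. Derivatives of the free energy

For a variation $\delta$ of $x,y_i,b_i$, consider the differential
$$\Omega=\delta Y_1\,dX-\delta X\,dY_1=-(\delta Y_2\,dX-\delta X\,dY_2).$$
It is regular at infinity, and (5.3) fixes its polar parts. Put
$$\psi_i=\frac{\rho_i}{2\theta v_i}\,\frac{\eta_i-\beta_i}{\eta_i-\alpha_i},$$
so that $Y_i=\psi_i+\gamma_i+O(1/\psi_i)$ at $\eta_i=\alpha_i$, for a constant $\gamma_i$. Then
$$\Omega=\sum_{i=1,2}(-1)^{i-1}\big(-\delta b_i\,d\psi_i+\delta y_i\,d\log\psi_i-\delta x\,d\log(\eta_i-\beta_i)\big).\tag{5.6}$$

Opening the root edge into an outer face of degree 2, and using (5.5), we have
$$E=t_{10}-x^2+\sum_i\big(b_it^{(i)}_{01}-xy_i\big),\qquad \delta t_{10}=-\oint_1X\Omega,\qquad \delta t^{(i)}_{01}=(-1)^i\oint_iY_i\,\Omega .\tag{5.7}$$
Similarly $\partial_{b_1}F=w_1xy_1-t^{(1)}_{01}$. By (5.7), $\partial_{y_1}t^{(1)}_{01}=\gamma_1$. Writing $F_{1j}=\partial_{y_1}\partial_{y_j}F$, we get
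$$\partial_{b_1}F_{1j}=-\partial_{y_j}\gamma_1 .$$

To integrate this, take derivatives at fixed $Y_1$, so that $\Omega=-\delta X\,dY_1$. Put $\Phi_1=\log(\psi_1/Y_1)$ and $\Phi_2=-\log\psi_2$. The equality $\partial_{b_1}\partial_{y_j}X=\partial_{y_j}\partial_{b_1}X$ says that $\partial_{b_1}\Phi_j+\partial_{y_j}\psi_1$ is independent of $\eta$. We compare its values at $\alpha_1$ and $\beta_1$, assuming by analyticity that $y_1\ne x$. This gives
$$\partial_{b_1}\big(\Phi_j(\beta_1)-\Phi_j(\alpha_1)\big)=-\partial_{y_j}\gamma_1 .$$

The constant of integration is fixed at $w_1=0$. There $F_{1j}=0$, $v_1=0$, and $Q_1S_1=\theta y_1$ by (5.4). In the symmetric case $y_i=y$, $w_i=w$, where we drop the indices, the result is
$$F_{11}=\log\frac{\rho s}{\theta y(\beta-\alpha)^2},\qquad F_{12}=\log\frac{(\alpha+\beta)^2}{4\alpha\beta}=-\log(1-v^2).\tag{5.8}$$
In that case (5.4) becomes
$$\begin{aligned}
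1&=2\beta c+\alpha(\alpha+\nu\beta)Q+2vS,\\
b/\theta&=2vc+\tfrac12(\alpha+\nu\beta)(\alpha Q+\beta S)+v(S-\nu Q),\\
y&=Q\big((1-\mu\alpha\beta)\alpha\beta S+\nu v^2Q-2v\alpha c\big),\\
x&=2vc(\beta S-\alpha Q)+v^2(\nu Q^2-S^2+2\mu\alpha\beta QS).
\end{aligned}\tag{5.9}$$

As a check, these equations give
$$F_{12}=w^2x^2\big(1+2(3+2w+\theta w^2)x+4w(1+\theta w)y+\cdots\big),$$
in agreement with a direct count of the quadrangulations with two and three faces.

## 6. The Phase Diagram of Hard Squares

### 6.1. The critical curve

Set $y=zx$ and write $E=\sum_nZ_n\,x^{n+2}$, so that $n$ is the number of faces. Let $n_1,n_2$ be the numbers of particles of each color, and let $\langle\cdot\rangle_n$ be the weighted average at size $n$.

With $\vartheta=\theta-1$ and $0<v<1$, define a curve $w=w_c(z)$ by
$$z=\frac{(1-v)^4\big(1+4v-\vartheta v^3(4+v)\big)}{2v^3\big(20+4v^2+\vartheta v(15+10v^2-v^4)\big)},\qquad 
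\theta w_c=1+\frac{v\big(2+\vartheta v(9+v^2)\big)}{1+9v^2+2\vartheta v^3}.\tag{6.1}$$
The denominator of $z$ increases with $v$. Its numerator is the product of the positive functions $(1-v)^4(1+4v)$ and $1-\vartheta v^3(4+v)/(1+4v)$, which do not increase. So $z$ decreases from $\infty$ to 0, and $w_c(z)$ is defined for all $z>0$.

**Theorem 5.** *Let $1\le\theta\le2$ and $z,w>0$.*

*(i) There are $C,x_c>0$, depending on these parameters, such that*
$$Z_n\sim C\,x_c^{-n}n^{-5/2}\ \text{ if } w\ne w_c(z),\qquad Z_n\sim C\,x_c^{-n}n^{-7/3}\ \text{ if } w=w_c(z).$$

*(ii) The limit*
$${\sf m}^2=\lim_{n\to\infty}\frac{\langle(n_1-n_2)^2\rangle_n}{\langle(n_1+n_2)^2\rangle_n}$$
*exists. It is zero for $w\le w_c(z)$ and positive for $w>w_c(z)$.*

*(iii) The function $\log x_c$ is analytic off the curve, and is $C^2$ but not $C^3$ across it. On the side $w>w_c$, ${\sf m}$ vanishes as the square root of the distance to the curve.*

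These are the exponents of the Ising model on random planar graphs [21]: $-1/3$ for the string susceptibility, $-1$ for the specific heat, and $1/2$ for the magnetization.

By (6.1), $\theta w_c>1$ always, and $\theta w_c-1\sim(5z)^{-1/3}$ as $z\to\infty$. So the gas never crystallizes if $\theta w\le1$, and it crystallizes at all large $z$ if $\theta w>1$.

The rest of this section proves the theorem.

### 6.2. The singular points

In the symmetric case,
$$X=\frac{2\rho\alpha}{\eta^2-\alpha^2}-\frac{2s\beta}{\eta^2-\beta^2},\qquad Y:=\frac{Y_2-Y_1}2=c\eta+\frac{\nu\rho\,\eta}{\eta^2-\alpha^2}+\frac{s\,\eta}{\eta^2-\beta^2},$$
and $\Omega=\delta X\,dY-\delta Y\,dX$. Introduce $K>0$ and $u<\alpha^2$ by
$$\rho=K(\alpha^2-u)^2/\alpha,\qquad s=K(\beta^2-u)^2/\beta .\tag{6.2}$$
The zeros of $X'$ are $\eta=0$, $\eta^2=u$, and $\eta^2=u_1$ with $\alpha^2<u_1<\beta^2$. Put
$$f_0=Y'(0)=c-\frac{\nu\rho}{\alpha^2}-\frac s{\beta^2},\qquad f_1=-Y'(\sqrt u)=K\Big(\nu\big(\alpha+\frac u\alpha\big)+\beta+\frac u\beta\Big)-c .$$
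Then
$$f_0+f_1=Ku\Big(\nu\,\frac{3\alpha^2-u}{\alpha^3}+\frac{3\beta^2-u}{\beta^3}\Big).\tag{6.3}$$

The first equation of (5.9) fixes the common scale of $K$ and $c$. We obtain a manifold ${\cal M}$ with coordinates $0<v<1$, $u<\alpha^2$ and $c/K>0$, on which $b,x,y$ are analytic functions. Let $D\subset{\cal M}$ be the region $f_0,f_1>0$. By (6.3), $u>0$ in $D$, and the boundary points of $D$ in ${\cal M}$ are of three kinds:

| type | conditions | common zeros $\eta^2=u_*$ of $X',Y'$ |
|---|---|---|
| fluid | $f_0=0<f_1$, $u>0$ | $u_*=0$ |
| crystal | $f_1=0<f_0$, $u>0$ | $u_*=u$ |
| critical | $f_0=f_1=u=0$ | $u_*=0$ |

There are no other common zeros on $\bar D$. Indeed (6.2) also holds with $u_1>u$ and some $K_1>K$, so that $Y'(\sqrt{u_1})<-f_1\le0$.

A tangent vector $\delta$ annihilates $b,x,y$ exactly when $\Omega=0$. This means $\delta X=\phi X'$ and $\delta Y=\phi Y'$ for a rational function $\phi$. This function is odd and $O(\eta)$, and has poles only at common zeros of $X'$ and $Y'$. These poles are simple. At a critical point this follows from oddness and $Y'''(0)<0$; otherwise the zeros of $X'$ are simple.

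The choice $\phi=\eta$ only rescales $\eta$, and is excluded by $\alpha+\beta=2$. Hence **$(b,x,y)$ are local coordinates in $D$.**

At a boundary point the kernel is spanned by $\phi=\eta/(\eta^2-u_*)$, up to a rescaling that affects none of the computations below. Put $A=\alpha^2-u_*$ and $B=\beta^2-u_*$. The polar parts of $\phi X'$ and $\phi Y'$ give
$$\delta c=0,\quad \delta\alpha=-\frac\alpha A,\quad\delta\beta=-\frac\beta B,\quad \frac{\delta\rho}\rho=\frac{\alpha^2+u_*}{A^2},\quad\frac{\delta s}s=\frac{\beta^2+u_*}{B^2}.\tag{6.4}$$

This vector is transversal to the boundary. If $f_0=0$, then $\delta f_0=Y'''(0)/2<0$. If $f_1=0$, then (6.2) and (6.4) give
$$\delta u=-2-3u\Big(\frac1A+\frac1B\Big),\qquad \frac{\delta K}K=-\frac{6u}{AB},\qquad \delta\Big(\alpha+\frac u\alpha\Big)=\frac{\delta u-1}\alpha ,$$
and likewise for $\beta$. Hence $\delta f_1<0$.

Finally, from (5.8) and $AB=(\alpha\beta+u_*)^2-4u_*$,
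$$\delta F_{11}=4v^2\,\frac{(\alpha\beta+u_*)^2+4u_*}{(AB)^2},\qquad \delta F_{12}=4v^2\,\frac{(\alpha\beta+u_*)^2-4u_*}{(AB)^2}>0.\tag{6.5}$$

### 6.3. Following the physical branch

Fix $z,w$, and let $\Gamma\subset{\cal M}$ be the curve $b=1/w$, $y=zx$. For small $x$ our solution lies in $D$, since $f_0\to\frac12$ and $K\to\infty$. Continue it in $x$ for as long as it stays in $D$.

Along the way $F_{11}$ and $F_{12}$ are analytic. They have nonnegative coefficients, so their series converge there by Pringsheim's theorem. Consequently the continuation stops at a finite value $x_c$. By (5.8), $v$ increases and $\alpha\beta QS\ge\theta y$.

The first equation of (5.9) then bounds $c$ and $S$ near $x_c$. The condition $u>0$ means $Q<\alpha^2S/\beta^2$. So $\alpha,Q,S$ stay away from zero, and the branch stays in a compact part of ${\cal M}$. Being algebraic, it has a limit at $x_c$. This limit must lie on the boundary of $D$, and we call it the *exit point*.

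For variations with $\delta b=0$ and $\delta y=z\,\delta x$, formula (5.6) reads $\Omega=P(\eta)\,\delta x\,d\eta$, where
$$P=\frac{2\beta}{\beta^2-\eta^2}+\frac{2vz}{(\alpha-\eta)(\beta-\eta)}+\frac{2vz}{(\alpha+\eta)(\beta+\eta)}>0\qquad(|\eta|<\alpha).$$
At the exit point every $\Omega$ vanishes at $\sqrt{u_*}$, so such variations have $\delta x=0$. Therefore $\Gamma$ is smooth there, with tangent (6.4).

Let a dot denote differentiation in a local parameter $\varepsilon$ of $\Gamma$ that vanishes at the exit point. Evaluating $\Omega$ at the zeros of $X'$ gives
$$\dot x\,P(0)=\dot X(0)\,f_0,\qquad \dot x\,P(\sqrt u)=-\dot X(\sqrt u)\,f_1 .\tag{6.6}$$

At a fluid exit, $\dot X(0)=X''(0)\ne0$. At a crystal exit, $\dot X(\sqrt u)=X''(\sqrt u)/2\neq0$. In both cases $\dot x$ has a simple zero.

At a critical exit, $\dot X=X'/\eta$ has a simple zero as a function of $\eta^2$, and $\dot u=-2$. So $\dot X(0)$ and $\dot X(\sqrt u)$ both vanish at $\varepsilon=0$, and their difference has a simple zero. At least one of them therefore has a simple zero. By (6.6), $\dot x$ has a double zero.

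Thus $\varepsilon$ is analytic in $(x_c-x)^{1/q}$, with nonzero linear term. Here $q=3$ at a critical exit and $q=2$ otherwise.

By (6.5), $F_{11}$ and $F_{12}$ have singular terms of exact order $(x_c-x)^{1/q}$. By (5.6) and (5.7), $x\,dE/dx$ is the restriction to $\Gamma$ of an analytic function on ${\cal M}$, so it is no more singular than that. Appendix A excludes other singularities on $|x|=x_c$. Singularity analysis gives
$$Z_n=(C+o(1))\,x_c^{-n}n^{-2-1/q}.$$
Here $C>0$, because $[x^{n+2}]\,y^2F_{12}=\langle n_1n_2\rangle_nZ_n/2n$ is at most a constant times $nZ_n$.

In the same way $y^2F_{11}$ generates $\langle n_1(n_1-1)\rangle_n$. Comparing singular terms and using (6.5),
$${\sf m}^2=\frac{\delta F_{11}-\delta F_{12}}{\delta F_{11}+\delta F_{12}}=\frac{4u_*}{(\alpha\beta+u_*)^2}.\tag{6.7}$$

### 6.4. Locating the phases

At a critical point, $(Q,S,c)=\lambda\,(\alpha^2,\beta^2,2v(\nu\alpha+\beta))$ for some $\lambda>0$. Substitution in (5.9) gives
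$$\begin{aligned}
\theta&=2\lambda\big(1+2v+9v^2+\vartheta v^2(9+2v+v^2)\big),& b&=2\lambda(1+9v^2+2\vartheta v^3),\\
\theta x&=2\lambda^2v^3\big(20+4v^2+\vartheta v(15+10v^2-v^4)\big),&\theta y&=\lambda^2\alpha^4\big(1+4v-\vartheta v^3(4+v)\big).
\end{aligned}$$
So a critical exit can occur only on the curve (6.1).

By transversality, having a fluid exit is an open condition on $(z,w)$, and so is having a crystal exit. In both cases $x_c$ is analytic. The type of exit is thus constant on each side of the curve. Two rough bounds identify it.

* At a fluid exit, $c=2v(\nu Q/\alpha+S/\beta)\le S$. The first two equations of (5.9) give $1\le8S$ and $b\ge S/2$. Hence $w\le16$.
* At a crystal exit, $c\ge K=(\beta\sqrt S-\alpha\sqrt Q)^2/8v\ge(\sqrt S-\sqrt Q)^2/8$. The first equation gives $1\ge(\sqrt S-\sqrt Q)^2/4+Q\ge S/5$. The second gives $b\le\theta(1+4S)$. Hence $w\ge1/42$.

The exit is therefore fluid for $w<w_c$ and crystal for $w>w_c$. On the curve it is critical, by openness. With (6.7), this proves (i) and (ii).

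Near a critical exit, the surfaces $f_0=0$ and $f_1=0$ are transversal to $\Gamma$, so $(z,w)$ are coordinates on each. They are also transversal to each other, by (6.3). Hence on $f_1=0$ the function $u$ vanishes to first order along the critical curve, and (6.7) gives the square-root law for ${\sf m}$.

On a nearby $\Gamma$, the derivative $\dot x$ has exactly two zeros, one on each surface. Their distance is $u$ times a nonvanishing analytic function. The two corresponding values of $x$ are analytic in $(z,w)$ and differ by $u^3$ times a nonvanishing function. Since $x_c$ switches from one value to the other across the curve, (iii) follows. $\square$

## 7. Concluding Remarks

The same exclusion rules behave very differently in the two natural bipartite ensembles. With fixed vertex degrees they give Ising and tricritical points [1]. With bounded face degrees they give no transition at all. Theorem 5 shows how narrowly the transition is missed. For $\theta=1$ a particle has activity $z\,w^{\deg}$, and any $w>1$ restores crystallization at large $z$.

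We have not determined the phase diagram for $\theta<1$ or $\theta>2$. For $\theta>2$, the second factor in (6.3) vanishes at $u=0$, $v=1/(\theta-1)$. This suggests a tricritical point, but we do not prove that one occurs. A bijective proof of Corollary 2 would also be of interest.

## Appendix A. Uniqueness of the Dominant Singularity

Let $H(x)$ be the rooted series of Sect. 6, possibly with an extra factor $n_1n_2$ or $n_1(n_1-1)$ in the weights. Let $x_c$ be its radius of convergence. We show that $H$ is analytic at every other point of $|x|=x_c$.

The root edge, oriented from black to white, determines a root face on its left. Call any other face *pendant* if it contains an empty vertex of degree 1. Such a face is bounded by this leaf and two parallel edges. Collapse all pendant faces simultaneously, by deleting their leaves and gluing their parallel edges. This leaves a rooted quadrangulation with the same $n_1,n_2$.

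Conversely, one recovers the original map by replacing each edge $e$ with a chain of pendant faces. The chain must be nonempty exactly when $e$ ends at an empty leaf outside the root face. Put $j_e=1$ in that case and $j_e=0$ otherwise. A pendant face has total weight $\kappa_ex$, where $\kappa_e=2$ if both ends of $e$ are empty, and $\kappa_e=w+\theta w^2$ otherwise.

So $H$ is a sum, with nonnegative coefficients, of terms
$$x^{n+2}\prod_{e}\frac{(\kappa_ex)^{j_e}}{1-\kappa_ex},$$
where the product runs over $2n$ edges. In particular $\kappa_ex_c\le1$.

The modulus of each term is a constant times $|x|^2$ times a product of factors $|x|^{1/2+j}/|1-\kappa x|$, of at most four kinds. Let $|x_*|=x_c$ with $x_*\ne x_c$. Then $|1-\kappa x_*|>1-\kappa x_c$. For $x$ near $x_*$, each factor is therefore bounded by its value at a fixed $x'<x_c$ close enough to $x_c$. The sum converges normally near $x_*$, which proves the claim.

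The series $x\,dE/dx$, $y^2F_{11}$ and $y^2F_{12}$ are obtained from these series by differentiation or integration, so they have the same property.
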